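# Mathematical Programs with Complementarity Constraints: A Lipschitz Criterion and a Gap in Hölder Exponents in the Absence of Abnormal Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the rate at which the minimizers of a perturbed program with complementarity constraints, taken over a small ball, approach a strict local solution of the original program. The data have locally Lipschitz second derivatives. Suppose that there are no nonzero abnormal multipliers. Then a Lipschitz estimate holds for all smooth perturbations if and only if a second-order condition is satisfied on every convex hull of multipliers chosen one from each branch. If this condition is violated, then, for some perturbation, no estimate better than the square-root one is valid. Assuming only that one branch is regular, we characterize the problems that have a square-root estimate for approximate solutions together with a linear estimate for the minimum value. For such problems, under tilt and right-hand side perturbations, every rational exponent between 1/2 and 1 can occur, but intermediate rates are absent along almost every ray.

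## 1. INTRODUCTION

Locally, the feasible set of a mathematical program with complementarity constraints (MPCC) is a finite union of branches, each described by ordinary equalities and inequalities. When the data are perturbed, the branches compete, and the solution can pass from one to another. This paper examines how this competition affects the distance by which the solution moves under a perturbation of size $|\sigma|$.

Izmailov [1] assumed that at least one branch satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ). He proved that the distance is $O(|\sigma|)$ if there are no nonzero critical directions [1, Theorem 7]. He also proved that it is $O(|\sigma|^{1/2})$ under a second-order sufficient condition with strongly stationary multipliers [1, Theorem 8]; see also [2]. The exponent 1/2 is best possible for this class as a whole, but this does not determine the exponent of a given problem.

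Several sufficient conditions for the exponent 1 are known. For ordinary programs, Robinson [3] used the MFCQ and a second-order condition imposed on every multiplier. For MPCCs, Guo, Lin, and Ye [4] used the no nonzero abnormal multiplier constraint qualification (NNAMCQ) and a second-order condition on M-stationary multipliers. Gfrerer and Klatte [5] obtained Lipschitz and square-root estimates for disjunctive programs under conditions ensuring metric subregularity of the constraints. The characterizations known to us concern stationary points [6] or primal-dual pairs [7]. Minimizers can be more stable than either of these (see Example 1).

Our main result is Theorem 4. Under the NNAMCQ, or a weaker assumption stated there, it shows that the following are equivalent:

- the estimate $O(|\sigma|)$ for all smooth perturbations;
- the estimate $o(|\sigma|^{1/2})$ for tilt and right-hand side perturbations;
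- a new second-order condition, (3.2), in which the multipliers of different branches are combined.

The necessity of (3.2) requires no constraint qualification (Theorem 3).

Theorems 1 and 2 contain Theorems 8 and 7 of [1], respectively. They replace the regular branch by a regular family of branches and dispense with strong stationarity. With only one regular branch, no finite number of derivatives at the solution can decide, in general, whether the Lipschitz estimate holds (Example 2). For that setting, Section 6 gives results along almost every ray.

## 2. FORMULATION OF THE PROBLEM AND REGULAR FAMILIES OF BRANCHES

Consider the problem

$$f(\sigma,x)\to\min,\qquad x\in D(\sigma),$$

where $\sigma\in\mathbb R^s$ and the set $D(\sigma)\subset\mathbb R^n$ is given by

$$h(\sigma,x)=0,\quad g(\sigma,x)\le0,\quad G(\sigma,x)\ge0,\quad H(\sigma,x)\ge0,\quad\langle G(\sigma,x),H(\sigma,x)\rangle=0.$$

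All the data are twice differentiable in $(\sigma,x)$ with locally Lipschitz second derivatives. The base problem corresponds to $\sigma=0$, and we omit the parameter in its data. A *perturbation* is any family of this kind, with any $s$, that has the given base problem.

Throughout, $\bar x=0$ is a strict local solution of the base problem, and $f(0)=0$. Fix a closed ball $B$ centered at zero such that $\bar x$ is the only minimizer on $D(0)\cap B$ and the inequalities inactive at $\bar x$ are inactive on $B$. For $\varepsilon\ge0$, put

$$\omega(\sigma)=\inf_{x\in D(\sigma)\cap B}f(\sigma,x),\qquad S_\varepsilon(\sigma)=\{x\in D(\sigma)\cap B\mid f(\sigma,x)\le\omega(\sigma)+\varepsilon\},$$

and $S(\sigma)=S_0(\sigma)$. By compactness,

$$\sigma^k\to0,\quad x^k\in D(\sigma^k)\cap B,\quad\limsup_k f(\sigma^k,x^k)\le0\quad\Longrightarrow\quad x^k\to0.\tag{2.1}$$

### 2.1. Branches and Their Multipliers

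Let $F$, with values in $\mathbb R^m$, consist of the components of $h,g,G,H$ that vanish at $(0,0)$. Let $\mathcal I$ be the set of partitions $\beta=(I_1,I_2)$ of $\{i\mid G_i(0)=H_i(0)=0\}$. On the *branch* $\beta$, we require $G_i=0$, $H_i\ge0$ for $i\in I_1$, and $G_i\ge0$, $H_i=0$ for $i\in I_2$. Thus, for small $\sigma$ and $x\in B$,

$$x\in D(\sigma)\iff F(\sigma,x)\in K=\bigcup_{\beta\in\mathcal I}K_\beta,$$

where each $K_\beta$ is a product of copies of $\{0\}$, $\mathbb R_+$, and $\mathbb R_-$. The *canonical perturbation* is

$$\sigma=(p,y)\in\mathbb R^n\times\mathbb R^m,\qquad f(\sigma,x)=f(x)-\langle p,x\rangle,\qquad F(\sigma,x)=F(x)+y.$$

It preserves the complementarity structure. The notation $S(p,y)$, $\omega(p,y)$ always refers to it.

Write $a=f'(0)$, $A=F'(0)$, $f''=f''(0)$, and $F''=F''(0)$. The critical cone and the multiplier set of a branch are

$$C_\beta=\{\xi\mid A\xi\in K_\beta,\ \langle a,\xi\rangle\le0\},\qquad\Lambda_\beta=\{\lambda\in K_\beta^\circ\mid a+A^{\mathrm T}\lambda=0\},$$

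where $K_\beta^\circ$ is the negative polar cone. As in [1], $\bar x$ is called *B-stationary* if all the sets $\Lambda_\beta$ are nonempty. The values of the linearized problems are

$$v_\beta(y)=\inf\{\langle a,u\rangle\mid Au+y\in K_\beta\},\qquad v_{\mathcal J}=\min_{\beta\in\mathcal J}v_\beta,\qquad v=v_{\mathcal I}.$$

Here $\mathcal J$ is a *family*, that is, a nonempty subset of $\mathcal I$.

If $\bar x$ is B-stationary, linear programming duality gives $v_\beta(y)=\sup_{\lambda\in\Lambda_\beta}\langle\lambda,y\rangle$, and both extrema are attained when finite. In this case $v(0)=0$ and, for every $d\in\mathbb R^m$ and every real $b\le v(d)$,

$$\forall\gamma\in\mathcal I\quad\exists\mu^\gamma\in\Lambda_\gamma:\quad\langle\mu^\gamma,d\rangle\ge b.\tag{2.2}$$

We also use Hoffman's lemma [8]: the distance to the solution set of a consistent linear system is at most a constant times the residual, and the constant depends only on the matrix.

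### 2.2. Regular Families

Put $K_{\mathcal R}=\bigcup_{\gamma\in\mathcal R}K_\gamma$. We call a family $\mathcal R$ *regular* if

$$\ker A^{\mathrm T}\cap N_{K_{\mathcal R}}(0)=\{0\},$$

where $N$ denotes the limiting normal cone. Then, for any perturbation, there is $\kappa>0$ such that

$$\operatorname{dist}(x,\{x'\mid F(\sigma,x')\in K_{\mathcal R}\})\le\kappa\operatorname{dist}(F(\sigma,x),K_{\mathcal R})\tag{2.3}$$

for all $(\sigma,x)$ near zero. This is the Mordukhovich criterion combined with the stability of metric regularity; see [5, Theorems 1 and 2].

A single branch forms a regular family exactly when it satisfies the MFCQ. Regularity of $\mathcal I$ is the NNAMCQ. The NNAMCQ holds if all the branches are regular, but it can also hold when none is, as for $G(x)=H(x)=x\in\mathbb R$.

We say that $\mathcal R$ *dominates* $\mathcal J$ if $v_{\mathcal R}\le v_{\mathcal J}$ on $\mathbb R^m$. Every family dominates itself. Hence the existence of a regular family dominating $\mathcal I$ follows from the NNAMCQ. It is strictly weaker: in [1, Example 2], the NNAMCQ fails, while the regular branch dominates $\mathcal I$.

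## 3. SECOND-ORDER CONDITIONS

Let $Q(\lambda,\xi)=f''[\xi,\xi]+\langle\lambda,F''[\xi,\xi]\rangle$. The *piecewise second-order sufficient condition* (PSOSC) is the usual condition imposed on each branch (cf. [9]):

$$\forall\beta\in\mathcal I\quad\forall\xi\in C_\beta\setminus\{0\}\quad\exists\lambda\in\Lambda_\beta:\quad Q(\lambda,\xi)>0.\tag{3.1}$$

It implies B-stationarity, because $\Lambda_\beta\ne\varnothing$ by the Farkas lemma when $C_\beta=\{0\}$. Strongly stationary multipliers belong to every $\Lambda_\beta$. Therefore, by [1, Proposition 1], the second-order hypothesis of [1, Theorem 8] implies the PSOSC.

We say that the *hull second-order sufficient condition* (HSOSC) holds relative to a family $\mathcal J$ if $\bar x$ is B-stationary and, for every selection of multipliers $\mu^\gamma\in\Lambda_\gamma$, $\gamma\in\mathcal J$,

$$\forall\beta\in\mathcal I\quad\forall\xi\in C_\beta\setminus\{0\}\quad\exists\lambda\in\Lambda_\beta\cap\operatorname{conv}\{\mu^\gamma\mid\gamma\in\mathcal J\}:\quad Q(\lambda,\xi)>0.\tag{3.2}$$

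If no family is named, we mean $\mathcal J=\mathcal I$.

For a problem with one branch, (3.2) is Robinson's condition [3]. If the gradients of the components of $F$ are linearly independent, all the branches share a single multiplier, and (3.2) coincides with (3.1). Convex combinations of branch multipliers were used by Harder [10] to derive first-order necessary conditions.

We need a primal form of both conditions. It is based on arcs $\sqrt t\,\xi+tu$, which are familiar from the sensitivity theory of ordinary programs [11, 12]. Put

$$\Phi(\xi,u)=Au+\tfrac12F''[\xi,\xi],\qquad\varphi(\xi,u)=\langle a,u\rangle+\tfrac12f''[\xi,\xi].$$

A pair $(\xi,u)$ is *admissible for* $d\in\mathbb R^m$ if, for some $\beta$,

$$\xi\in C_\beta,\qquad\Phi(\xi,u)+d\in K_\beta.$$

For $X_t=\sqrt t\,\xi+tu$, Taylor's formula gives, uniformly for bounded $(\xi,u)$,

$$F(X_t)=\sqrt t\,A\xi+t\Phi(\xi,u)+O(t^{3/2}),\qquad f(X_t)=\sqrt t\,\langle a,\xi\rangle+t\varphi(\xi,u)+O(t^{3/2}).\tag{3.3}$$

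Since $K_\beta$ is a convex cone, an admissible pair yields vectors $y_t$ such that

$$y_t=td+O(t^{3/2}),\qquad F(X_t)+y_t\in K_\beta,\qquad f(X_t)\le t\varphi(\xi,u)+O(t^{3/2}).\tag{3.4}$$

If $\bar x$ is not B-stationary, the Farkas lemma provides $\beta$ and $\xi\in C_\beta$ with $\langle a,\xi\rangle<0$. Taking $u=0$ and $d=-\frac12F''[\xi,\xi]$, we obtain (3.4) and, for some $c>0$ and all small $t$,

$$f(X_t)\le-c\sqrt t.\tag{3.5}$$

Let $E$ be the set of $d$ that have an admissible pair with $\xi\ne0$ and $\varphi(\xi,u)\le v(d)$. Let $E_<$ be the set of $d$ that have an admissible pair with $\varphi(\xi,u)<v(d)$. The strict inequality forces $\xi\ne0$, so $E_<\subset E$.

**Proposition 1.** *Let $\bar x$ be B-stationary. Then the PSOSC is equivalent to $0\notin E$, and the HSOSC is equivalent to $E=\varnothing$.*

**Proof.** By duality,

$$\inf\{\varphi(\xi,u)\mid u:\ \Phi(\xi,u)+d\in K_\beta\}=\sup_{\lambda\in\Lambda_\beta}\bigl(\langle\lambda,d\rangle+\tfrac12Q(\lambda,\xi)\bigr),\tag{3.6}$$

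and the infimum is attained when finite. Setting $d=0$ gives the first assertion.

Let $d\in E$, with the corresponding $\beta$, $\xi$, and $u$. Choose a selection by (2.2) with $b=\varphi(\xi,u)$. Every $\lambda$ in its convex hull satisfies $\langle\lambda,d\rangle\ge b$. If also $\lambda\in\Lambda_\beta$, then $Q(\lambda,\xi)\le0$ by (3.6). Thus the HSOSC fails.

Conversely, let (3.2) fail for a selection $(\mu^\gamma)_{\gamma\in\mathcal I}$, a branch $\beta$, and a direction $\xi$. Consider the following linear program in $(u,d,\tau)$:

$$\varphi(\xi,u)-\tau\to\min,\qquad\Phi(\xi,u)+d\in K_\beta,\qquad\tau\le\langle\mu^\gamma,d\rangle\quad\forall\gamma\in\mathcal I.$$

Its dual is to maximize $\frac12Q(\lambda,\xi)$ over $\Lambda_\beta\cap\operatorname{conv}\{\mu^\gamma\}$. This set contains $\mu^\beta$, and the maximum is nonpositive. Hence there is a feasible triple with

$$\varphi(\xi,u)\le\tau\le\min_\gamma\langle\mu^\gamma,d\rangle\le v(d).$$

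Thus $d\in E$, which completes the proof.

## 4. SENSITIVITY ANALYSIS IN THE PRESENCE OF A REGULAR FAMILY

We follow the standard scheme of comparing an upper bound for $\omega$ with a Lagrangian lower bound for the objective [1, 12]. The additional point is to choose the multipliers so that the first-order terms of the two bounds cancel.

**Lemma 1.** *Let $\bar x$ be B-stationary, and let $\mathcal R$ be regular. Then $v_{\mathcal R}$ is finite and Lipschitz continuous on $\mathbb R^m$. For any perturbation and all small $\sigma$, the set $S(\sigma)$ is nonempty and*

$$\omega(\sigma)\le f(\sigma,0)+v_{\mathcal R}(F(\sigma,0))+O(|\sigma|^2).\tag{4.1}$$

**Proof.** Apply (2.3) to the system $Au+y\in K_{\mathcal R}$ with the parameter $y$. By homogeneity, the estimate holds for all $(y,u)$. Hence this system is always solvable, and each solution for $y$ lies within $\kappa|y-y'|$ of a solution for $y'$. Since B-stationarity gives $v_{\mathcal R}>-\infty$, the first assertion follows.

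Let $y=F(\sigma,0)$, and choose $\gamma\in\mathcal R$ with $v_\gamma(y)=v_{\mathcal R}(y)$. By Hoffman's lemma, the consistent system

$$Au+y\in K_\gamma,\qquad\langle a,u\rangle\le v_{\mathcal R}(y)$$

has a solution $u=O(|\sigma|)$. We have $F(\sigma,u)=y+Au+O(|\sigma|^2)$. By (2.3), there is a feasible point $x=u+O(|\sigma|^2)$, and $f(\sigma,x)=f(\sigma,0)+\langle a,u\rangle+O(|\sigma|^2)$. This gives (4.1). The set $S(\sigma)$ is nonempty by compactness.

**Lemma 2.** *Let $M\subset\mathbb R^m$ be nonempty and compact. Suppose that, for all $\beta\in\mathcal I$ and $\xi\in C_\beta\setminus\{0\}$, there is $\lambda\in\Lambda_\beta\cap M$ with $Q(\lambda,\xi)>0$. Then, for any perturbation, there are $c,\rho,L>0$ such that*

$$f(\sigma,x)\ge f(\sigma,0)+\min_{\lambda\in M}\langle\lambda,F(\sigma,0)\rangle+c|x|^2\tag{4.2}$$

*whenever $F(\sigma,x)\in K$ and $L|\sigma|\le|x|\le\rho$.*

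**Proof.** Otherwise, there are a branch $\beta$ and sequences with $F(\sigma^k,x^k)\in K_\beta$, $0<s_k=|x^k|\to0$, $|\sigma^k|=o(s_k)$, and

$$f(\sigma^k,x^k)\le f(\sigma^k,0)+\min_{\lambda\in M}\langle\lambda,F(\sigma^k,0)\rangle+o(s_k^2).$$

We may assume that $x^k/s_k\to\xi$. Dividing the inclusion and the inequality by $s_k$, we find that $\xi\in C_\beta\setminus\{0\}$. Take the corresponding $\lambda\in\Lambda_\beta\cap M$. Since $|\sigma^k|s_k=o(s_k^2)$,

$$\begin{aligned}f(\sigma^k,x^k)&\ge f(\sigma^k,x^k)+\langle\lambda,F(\sigma^k,x^k)\rangle\\&=f(\sigma^k,0)+\langle\lambda,F(\sigma^k,0)\rangle+\tfrac12s_k^2Q(\lambda,\xi)+o(s_k^2).\end{aligned}$$

The two inequalities contradict $Q(\lambda,\xi)>0$.

The next theorem extends [1, Theorem 8]. It also shows that the second-order hypothesis cannot be weakened further once approximate solutions are included.

**Theorem 1.** *Suppose that a regular family exists. Then the following are equivalent:*

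(a) *the PSOSC holds;*

(b) *for every perturbation, $S(\sigma)\ne\varnothing$ for small $\sigma$ and, as $(\sigma,\varepsilon)\to0$ with $\varepsilon\ge0$,*

$$|\omega(\sigma)|=O(|\sigma|),\qquad\sup_{x\in S_\varepsilon(\sigma)}|x|=O\bigl((|\sigma|+\varepsilon)^{1/2}\bigr);$$

(c) *the assertions in* (b) *hold for the canonical perturbation.*

**Proof.** Assume (a). By the compactness of the unit sphere, finitely many multipliers suffice in (3.1). Apply Lemma 2 to the set $M$ formed by them. For all feasible $(\sigma,x)$ near zero, we obtain

$$f(\sigma,x)\ge c|x|^2-O(|\sigma|);\tag{4.3}$$

for $|x|<L|\sigma|$, this inequality is trivial. By Lemma 1, $S(\sigma)\ne\varnothing$ and $\omega(\sigma)\le O(|\sigma|)$. In view of (2.1), inequality (4.3) applies to every $x\in S_\varepsilon(\sigma)$ when $\sigma$ and $\varepsilon$ are small. This proves (b), which includes (c).

Assume (c). The estimate for $\omega$ rules out (3.5), so $\bar x$ is B-stationary. Suppose that $0\in E$. Then (3.4) holds with $\xi\ne0$, $y_t=O(t^{3/2})$, and $f(X_t)\le O(t^{3/2})$. Since $|\omega(0,y_t)|=O(t^{3/2})$, we have $X_t\in S_\varepsilon(0,y_t)$ with $\varepsilon=O(t^{3/2})$. Hence $|X_t|=O(t^{3/4})$, which is impossible for $\xi\ne0$. Proposition 1 now gives (a).

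**Theorem 2.** *Let a regular family $\mathcal R$ dominate a family $\mathcal J$ (for instance, $\mathcal J=\mathcal R$), and let the HSOSC hold relative to $\mathcal J$. Then, for every perturbation and all small $\sigma$, we have $S(\sigma)\ne\varnothing$, $|\omega(\sigma)|=O(|\sigma|)$, and*

$$\sup_{x\in S(\sigma)}|x|=O(|\sigma|).\tag{4.4}$$

**Proof.** Choose $\ell$ so large that $v_{\mathcal R}$ is $\ell$-Lipschitz in the norm $|\cdot|_1$ and all the polytopes

$$P_\gamma=\{\lambda\in\Lambda_\gamma\mid|\lambda|_\infty\le\ell\},\qquad\gamma\in\mathcal J,$$

are nonempty. Duality and the inequality $v_\gamma\ge v_{\mathcal R}$ give

$$\max_{\lambda\in P_\gamma}\langle\lambda,y\rangle=\min_z\bigl(v_\gamma(y+z)+\ell|z|_1\bigr)\ge v_{\mathcal R}(y).$$

For $y=F(\sigma,0)$, let $\mu^\gamma$ be a vertex of $P_\gamma$ at which this maximum is attained. Put $M=\operatorname{conv}\{\mu^\gamma\mid\gamma\in\mathcal J\}$. Then

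$$\min_{\lambda\in M}\langle\lambda,y\rangle\ge v_{\mathcal R}(y).\tag{4.5}$$

By (3.2), Lemma 2 applies to $M$. Only finitely many sets $M$ arise as $\sigma$ varies, so the constants $c,\rho,L$ can be chosen common to all of them.

By Lemma 1 and (2.1), for small $\sigma$, the set $S(\sigma)$ is nonempty and lies in the ball of radius $\rho$. If $x\in S(\sigma)$ and $|x|\ge L|\sigma|$, then (4.1), (4.2), and (4.5) give $c|x|^2\le O(|\sigma|^2)$. This proves (4.4), and the estimate for $\omega$ follows from it.

Theorem 7 of [1] is the case where $\mathcal J=\mathcal R$ is a single branch and all the cones $C_\beta$ are trivial.

## 5. THE GAP BETWEEN THE EXPONENTS 1/2 AND 1

We now estimate the distance to the solutions from below. No constraint qualification is needed for this. The delicate case is that of a tie between an arc $X_t$ and the solutions of the linearized problem. We break the tie by a tilt of order $t$ with a sufficiently large coefficient.

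**Lemma 3.** *Let $\bar x$ be B-stationary, $\xi\ne0$, and $b\in\mathbb R$. Suppose that, for small $t>0$,*

$$x_t=\sqrt t\,\xi+O(t),\quad y_t=td+O(t^{3/2}),\quad F(x_t)+y_t\in K,\quad f(x_t)\le tb+O(t^{3/2}).$$

*Assume that either* (i) *$b<v(d)$, or* (ii) *$b=v(d)$ and $d\notin\operatorname{cl}E_<$. Then there is $r\ge0$ such that, for each $p$ with $\langle p,\xi\rangle>r$, there is $c>0$ for which*

$$S(tp,y_t)\ne\varnothing,\qquad|x|\ge c\sqrt t\quad\forall x\in S(tp,y_t)\tag{5.1}$$

*for all small $t>0$.*

**Proof.** Below, $L$ denotes various constants independent of $p$ and $t$. The required smallness of $t$ may depend on $p$. By (2.2), for each real $b'\le v(d)$,

$$v(d')\ge\min_\gamma\langle\mu^\gamma,d'\rangle\ge b'-L|d'-d|\qquad\forall d'\in\mathbb R^m.\tag{5.2}$$

The set $S(tp,y_t)$ is nonempty because $x_t$ is feasible. Let $x$ belong to it. It suffices to consider the case $|x|\le\sqrt t$. Comparing $x$ with $x_t$, we obtain, for small $t$,

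$$f(x)\le tb+Lt^{3/2}+t|p||x|-t^{3/2}\langle p,\xi\rangle.\tag{5.3}$$

In case (i), fix a real $b'$ with $b<b'\le v(d)$. We have $A(x/t)+d'\in K$ for some $d'$ with $|d'-d|\le L(\sqrt t+|x|^2/t)$. Hence $\langle a,x\rangle\ge tv(d')$, and (5.2) yields

$$f(x)\ge tb'-L(t^{3/2}+|x|^2).$$

Together with (5.3), this gives $L|x|^2\ge t(b'-b)/2$ for small $t$. Thus (5.1) holds for every $p$.

In case (ii), choose $\gamma$ with $F(x)+y_t\in K_\gamma$. Then $\operatorname{dist}(Ax,K_\gamma)\le Lt$, and (5.3) implies $\langle a,x\rangle\le Lt$ for small $t$. By Hoffman's lemma, there is $\eta\in C_\gamma$ with $|x-\sqrt t\,\eta|\le Lt$. Consequently,

$$|F(x)-t\Phi(\eta,x/t)|\le Lt^{3/2},\qquad|f(x)-t\varphi(\eta,x/t)|\le Lt^{3/2}.$$

The pair $(\eta,x/t)$ is admissible for

$$d'=(F(x)+y_t)/t-\Phi(\eta,x/t),$$

and $|d'-d|\le L\sqrt t$. For small $t$, we have $d'\notin E_<$. Therefore, by (5.2),

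$$\varphi(\eta,x/t)\ge v(d')\ge b-L\sqrt t.$$

It follows that $f(x)\ge tb-Lt^{3/2}$. Substituting this into (5.3), we obtain

$$|p||x|\ge(\langle p,\xi\rangle-L)\sqrt t.$$

It remains to take $r$ equal to this last constant $L$.

**Theorem 3.** *If the HSOSC fails, then* (5.1) *holds for some $p\ne0$, $d$, $c>0$, and $y_t=td+O(t^{3/2})$, and for all small $t>0$. Under the NNAMCQ, one can take $y_t=td$.*

**Proof.** Suppose first that $\bar x$ is not B-stationary. Take $X_t$ and $y_t$ satisfying (3.4) and (3.5), and any $p\ne0$. Every $x\in S(tp,y_t)$ satisfies $f(x)\le-c\sqrt t+O(t)$. Since $f$ is Lipschitz continuous on $B$, this implies (5.1) with a smaller $c$.

Now let $\bar x$ be B-stationary. Then $E\ne\varnothing$ by Proposition 1. If $E_<\ne\varnothing$, take $d\in E_<$; otherwise, take any $d\in E$. Let $(\xi,u)$ be the corresponding pair. By (3.4), Lemma 3 applies with $x_t=X_t$ and $b=\varphi(\xi,u)$, in case (i) or (ii), respectively.

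Under the NNAMCQ, (2.3) allows us to replace $X_t$ by a point $x_t=X_t+O(t^{3/2})$ with $F(x_t)+td\in K$. Both arguments then apply with $y_t=td$.

**Theorem 4.** *Suppose that some regular family dominates $\mathcal I$; in particular, this is so under the NNAMCQ. Then the following are equivalent:*

(a) *the HSOSC holds;*

(b) *for every perturbation, $S(\sigma)\ne\varnothing$ for small $\sigma$ and $\sup_{x\in S(\sigma)}|x|=O(|\sigma|)$;*

(c) *for the canonical perturbation, $\sup_{x\in S(\sigma)}|x|=o(|\sigma|^{1/2})$.*

*Under the NNAMCQ, they are also equivalent to*

(d) *for each fixed $(p,d)$, $\sup_{x\in S(tp,td)}|x|=o(\sqrt t)$ as $t\to0+$.*

*If these conditions hold, then, for every perturbation,*

$$\omega(\sigma)=f(\sigma,0)+v(F(\sigma,0))+O(|\sigma|^2).\tag{5.4}$$

**Proof.** Theorem 2 with $\mathcal J=\mathcal I$ shows that (a) implies (b). Clearly, (b) implies (c) and (d). In Theorem 3, the norm of $(tp,y_t)$ has the exact order $t$. Hence (c) implies (a), and so does (d) under the NNAMCQ.

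If $\mathcal R$ is the dominating family, then $v=v_{\mathcal R}$. By Lemma 1, $v$ is Lipschitz continuous and the upper bound in (5.4) holds. For $x\in S(\sigma)$, assertion (b) gives $Ax+F(\sigma,0)+O(|\sigma|^2)\in K$. Thus $\langle a,x\rangle\ge v(F(\sigma,0))-O(|\sigma|^2)$, which yields the lower bound.

In particular, under the PSOSC and the hypothesis of Theorem 4, the best exponent for the canonical perturbation is exactly 1 if the HSOSC holds and exactly 1/2 otherwise.

Hölder continuity of the second derivatives would not suffice in Theorem 4. For the unconstrained problem with $f(x)=|x|^{2+\delta}$, $0<\delta<1$, the exponent is $1/(1+\delta)$.

The first example shows that the criterion cannot be obtained by treating the branches separately or by estimating all stationary points.

**Example 1.** For $\alpha<3$, consider

$$2x_1+x_2-3x_3-\alpha x_4^2\to\min,$$

$$x_1\ge0,\quad x_2\ge0,\quad x_1x_2=0,\quad x_3-x_1-x_2\le0,\quad x_3+x_4^2\le0.$$

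Both branches are regular, and both critical cones equal the $x_4$-axis. A multiplier is determined by its component $\theta$ corresponding to the last constraint. We have $\theta\in[1,3]$ on the branch $x_2=0$ and $\theta\in[2,3]$ on the branch $x_1=0$. Moreover, $Q=2(\theta-\alpha)\xi_4^2$.

The hypotheses of [1, Theorem 8], with ordinary constraints included, hold for all $\alpha<3$ and give the exponent 1/2. For any selection, the larger of the two values of $\theta$ belongs to both intervals, and it can be as small as 2. Hence the HSOSC holds exactly for $\alpha<2$. The true exponent is 1 for $\alpha<2$ and 1/2 for $2\le\alpha<3$.

Now add $t>0$ to the left-hand side of $x_3-x_1-x_2\le0$. For $1<\alpha<2$, the solutions on the branch $x_2=0$ have $x_4^2=t$, so this branch alone has no Lipschitz estimate. For $\alpha=1$, the objective on this branch satisfies

$$f=2(x_1-x_3)-(x_3+x_4^2)\ge2t.$$

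Hence all the points $(t-z^2,0,-z^2,z)$ with $z^2<t$ are local solutions of the perturbed MPCC. The Lipschitz estimate thus fails for the set of local solutions, although it holds for $S$.

The second example shows that domination cannot be omitted in Theorem 4.

**Example 2.** For integers $2\le k\le q\le2k$, put $\alpha=k/q\in[1/2,1]$ and consider

$$x_1+x_2-2x_3+x_4^2/2\to\min,$$

$$x_1\ge0,\quad x_2\ge0,\quad x_1x_2=0,\quad x_3\le0,\quad x_3-x_2\le0,\quad(x_4^q-x_2^k)^2-x_1\le0.$$

The branch $x_2=0$ satisfies the MFCQ with the direction $(1,0,-1,0)$. The origin is strongly stationary, both critical cones equal the $x_4$-axis, and $Q(\lambda,\xi)=\xi_4^2$ for all $\lambda$. Thus both the hypotheses of [1, Theorem 8] and the HSOSC hold. We claim that the best exponent for the canonical perturbation is $\alpha$.

Let $x\in S(\sigma)$. Theorem 1 gives $f(x)\le O(|\sigma|)$. Since each of $x_1$, $x_2$, and $-x_3$ is at least $-|\sigma|$, these three coordinates are $O(|\sigma|)$. If $|x_4|>\max\{|x_2|^\alpha,|p_4|\}$, then a slight decrease of $|x_4|$ preserves feasibility and lowers the objective. Hence $|x|=O(|\sigma|^\alpha)$.

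Next, replace $x_3-x_2\le0$ by $x_3-x_2+t\le0$. On the branch $x_2=0$, we have $f\ge2t$. On the branch $x_1=0$, we have $|x_4|=x_2^\alpha$, and minimization in $x_3$ leaves the function

$$\max\{2t-x_2,\ x_2\}+x_2^{2\alpha}/2.$$

For small $t$, it is minimal only at $x_2=t$, where its value is less than $2t$. Thus every solution has $|x_4|=t^\alpha$, and the claim follows.

Multiplying $k$ and $q$ by a large integer preserves $\alpha$ and makes the nonlinear term of the last constraint vanish to arbitrarily high order. Consequently, problems with the same derivatives at $\bar x$ up to any prescribed order can have any rational exponents in $[1/2,1]$.

## 6. SENSITIVITY ANALYSIS ALONG ALMOST EVERY RAY

This section deals with the canonical perturbation and makes no domination assumption. We first show that the intermediate rates of Example 2 are exceptional. Linearization arguments of this kind are also used in the study of critical solutions of equations [13].

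**Theorem 5.** *There are constants $c,L>0$ and a finite union $\Pi$ of proper linear subspaces of $\mathbb R^n\times\mathbb R^m$ with the following property. If $(\sigma,x)$ is close to zero and $x$ is a local solution of the canonically perturbed problem, then*

$$|x|\le L|\sigma|\qquad\text{or}\qquad|x|\ge c\operatorname{dist}(\sigma,\Pi)^{1/2}.$$

**Proof.** We may assume that $|x|\ge|\sigma|$. Let $J$ be the index set of the zero components of $F(x)+y$. Then $x$ is a local minimizer of the perturbed objective subject to $F_J(x)+y_J=0$.

If $A_J$ is not surjective, then $\sigma$ lies within $O(|x|^2)$ of the proper subspace $\{(p,y)\mid y_J\in\operatorname{im}A_J\}$.

Let $A_J$ be surjective; this includes the case $J=\varnothing$. Then $f'(x)+F_J'(x)^{\mathrm T}\lambda=p$ for a uniformly bounded $\lambda$, so $a+A_J^{\mathrm T}\lambda=O(|x|)$. For small $x$, this is possible only if $a+A_J^{\mathrm T}\bar\lambda=0$ for some $\bar\lambda$. This $\bar\lambda$ is unique, and $\lambda-\bar\lambda=O(|x|)$. Let $W$ be the Hessian of $f+\langle\bar\lambda,F_J\rangle$ at zero, and put $T_J(\xi,\nu)=(W\xi+A_J^{\mathrm T}\nu,\ A_J\xi)$. Then

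$$T_J(x,\lambda-\bar\lambda)=(p,-y_J)+O(|x|^2).$$

If $T_J$ is invertible, then $|x|=O(|\sigma|)$. Otherwise, $\sigma$ lies within $O(|x|^2)$ of the proper subspace $\{(p,y)\mid(p,-y_J)\in\operatorname{im}T_J\}$. It remains to let $\Pi$ be the union of $\{0\}$ and the subspaces obtained for all $J$.

Suppose that a regular family exists and the PSOSC holds. Along any ray outside $\Pi$, Theorems 1 and 5 leave two possibilities for a solution: its norm is $O(t)$, or it has the exact order $\sqrt t$. For almost every $d$, the set $E$ decides whether the second possibility occurs for some tilt.

**Theorem 6.** *Suppose that a regular family exists and the PSOSC holds. Then there is a closed semialgebraic set $\Sigma\subset\mathbb R^m$ of measure zero such that, for $d\notin\Sigma$:*

(a) *if $d\notin E$, then $\sup_{x\in S(tp,td)}|x|=O(t)$ for every $p$;*

(b) *if $d\in E$, then, for every $p$ in an open half-space depending on $d$, there are $c,L>0$ such that $c\sqrt t\le|x|\le L\sqrt t$ for all $x\in S(tp,td)$ and all small $t>0$.*

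**Proof.** The function $v$ is finite by B-stationarity and Lemma 1. This function and the sets $E$ and $E_<$ are semialgebraic. We use two standard facts [14, Chs. 6 and 7]. A semialgebraic multifunction with nonempty values has a semialgebraic selection. A semialgebraic mapping on $\mathbb R^m$ is $C^1$ outside a closed semialgebraic set of measure zero.

For each $d$, select semialgebraically a branch $\beta(d)$ and a pair $(\xi(d),u(d))$ admissible for $d$ on this branch, so that:

- $\varphi<v(d)$ for $d\in E_<$;
- $\xi\ne0$ and $\varphi=v(d)$ for $d\in E\setminus E_<$;
- $\xi=0$ and $\varphi=v(d)$ for $d\notin E$.

Choose $\Sigma$ to contain the boundaries of $E$ and $E_<$, and so that, outside $\Sigma$, the branch $\beta(\cdot)$ is locally constant and $\xi(\cdot)$, $u(\cdot)$ are $C^1$.

Fix $d\notin\Sigma$ and a closed ball $U$ centered at $d$ and disjoint from $\Sigma$. This ball lies in one of the three sets listed above, and $\beta(\cdot)$ is constant on it. For $d'\in U$, put

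$$X_t(d')=\sqrt t\,\xi(d')+tu(d'),\qquad R_t(d')=\frac{F(X_t(d'))-\sqrt t\,A\xi(d')}{t}-\Phi(\xi(d'),u(d')).$$

The mapping $R_t$ is continuous, and $R_t=O(\sqrt t)$ uniformly on $U$ by (3.3). If $d\notin E$, then $\xi(\cdot)=0$ on $U$ and $R_t=O(t)$. For small $t$, Brouwer's theorem gives $d_t\in U$ with $d_t=d+R_t(d_t)$. The point $x_t=X_t(d_t)$ satisfies

$$F(x_t)+td=\sqrt t\,A\xi(d_t)+t\bigl(\Phi(\xi(d_t),u(d_t))+d_t\bigr)\in K_{\beta(d)}.$$

Let $d\in E$. Then $x_t=\sqrt t\,\xi(d)+O(t)$ and $f(x_t)\le t\varphi(\xi(d),u(d))+O(t^{3/2})$. Lemma 3 with $y_t=td$ gives the lower bound in (b), and Theorem 1 gives the upper bound.

Let $d\notin E$. Then $d_t=d+O(t)$ and $x_t=O(t)$, so $\omega(tp,td)\le tv(d)+O(t^2)$. Suppose that (a) fails. Then there are $t_k\to0+$ and $x^k\in S(t_kp,t_kd)$, all on one branch $\gamma$, such that $s_k=|x^k|$ satisfies $t_k=o(s_k)$. By Theorem 1, $s_k\to0$ and $\tau_k=t_k/s_k^2\ge\tau_0$ for some $\tau_0>0$. Furthermore,

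$$f(x^k)\le t_kv(d)+o(s_k^2).$$

As in Lemma 2, we may assume that $x^k/s_k\to\xi\in C_\gamma\setminus\{0\}$. Consider the following linear system in $(u,\tau)$:

$$\Phi(\xi,u)+\tau d\in K_\gamma,\qquad\varphi(\xi,u)\le\tau v(d),\qquad\tau\ge\tau_0.$$

By Taylor's formula, its residual at $(x^k/s_k^2,\tau_k)$ tends to zero. Hence the system has a solution $(u,\tau)$ by the Farkas lemma. The pair $(\xi/\sqrt\tau,\ u/\tau)$ then shows that $d\in E$. This contradiction completes the proof.

Theorem 6 applies, in particular, under the hypotheses of [1, Theorem 8]. Combined with Fubini's theorem, it shows that, under these hypotheses, the estimate $O(t)$ holds along almost every ray of canonical perturbations if and only if $E$ has empty interior. By Proposition 1, the HSOSC is sufficient for this.

## REFERENCES

1. A. F. Izmailov, "Mathematical Programs with Complementarity Constraints: Regularity, Optimality Conditions, and Sensitivity," Comput. Math. Math. Phys. **44**, 1145–1164 (2004).
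2. A. V. Arutyunov and A. F. Izmailov, "Sensitivity Analysis for Cone-Constrained Optimization Problems under the Relaxed Constraint Qualifications," Math. Oper. Res. **30**, 333–353 (2005).
3. S. M. Robinson, "Generalized Equations and Their Solutions, Part II: Applications to Nonlinear Programming," Math. Program. Study **19**, 200–221 (1982).
4. L. Guo, G.-H. Lin, and J. J. Ye, "Stability Analysis for Parametric Mathematical Programs with Geometric Constraints and Its Applications," SIAM J. Optim. **22**, 1151–1176 (2012).
5. H. Gfrerer and D. Klatte, "Lipschitz and Hölder Stability of Optimization Problems and Generalized Equations," Math. Program. **158**, 35–75 (2016); arXiv:1611.08227.
6. D. Klatte and B. Kummer, *Nonsmooth Equations in Optimization* (Kluwer, Dordrecht, 2002).
7. C. Ding, D. Sun, and L. Zhang, "Characterization of the Robust Isolated Calmness for a Class of Conic Programming Problems," SIAM J. Optim. **27**, 67–90 (2017).
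8. A. J. Hoffman, "On Approximate Solutions of Systems of Linear Inequalities," J. Res. Nat. Bur. Standards **49**, 263–265 (1952).
9. Z.-Q. Luo, J.-S. Pang, and D. Ralph, *Mathematical Programs with Equilibrium Constraints* (Cambridge Univ. Press, Cambridge, 1996).
10. F. Harder, "A New Elementary Proof for M-Stationarity under MPCC-GCQ for Mathematical Programs with Complementarity Constraints," arXiv:2011.04474 (2020).
11. J. Gauvin and R. Janin, "Directional Behaviour of Optimal Solutions in Nonlinear Mathematical Programming," Math. Oper. Res. **13**, 629–649 (1988).
12. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems* (Springer, New York, 2000).
13. A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov, "Critical Solutions of Nonlinear Equations: Stability Issues," Math. Program. **168**, 475–507 (2018).
14. L. van den Dries, *Tame Topology and O-Minimal Structures* (Cambridge Univ. Press, Cambridge, 1998).
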